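\documentclass[conference,a4paper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[algoruled,vlined,linesnumbered]{algorithm2e}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{define}{Definition}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\mtrx}[1]{\mathsf{#1}}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\II}{I}
\DeclareMathOperator{\dlog}{dlog}
\DeclareMathOperator{\rank}{rank}
\newcommand{\GF}{\mathbb{F}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\CPIR}{\mathrm{C}_{\mathrm{PIR}}}
\newcommand{\CPMC}{\mathrm{C}_{\mathrm{PMC}}}

\begin{document}

\title{A Short Proof of the Large-Field Capacity of\\ Private Monomial Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private monomial computation (PMC), a user obtains one of several public monomials in the messages held by $n$ replicated noncolluding databases, and no database learns which one. Yakimenka, Lin, and Rosnes showed that for a fixed list of nonconstant monomials whose degree matrix has rank $r$, the PMC capacity over $\GF_q$ tends, as $q\to\infty$, to the capacity of private information retrieval with $r$ messages, under a condition on the characteristic. We give a short, self-contained proof of this limit, which also removes the condition. The main step replaces the Sun--Jafar scheme for private linear computation by a scheme that works modulo any integer and is decoded with a single identity of exterior algebra.
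\end{abstract}

\section{Introduction}
Private computation (PC), proposed by Sun and Jafar \cite{SJ-PC} and by Mirmohseni and Maddah-Ali \cite{MM}, asks how much a user must download to evaluate a function of remotely stored messages while hiding the choice of function from every database. When the candidate functions are the messages themselves, this is private information retrieval (PIR) \cite{CGKS}, whose capacity for $n$ databases and $r$ messages is \cite{SJ-PIR}
\[
\CPIR(n,r)\triangleq\bigl(1+n^{-1}+\dotsb+n^{-(r-1)}\bigr)^{-1}.
\]

Linear functions spanning a space of dimension $r$ have the same capacity \cite{SJ-PC}. The scheme that attains it assigns an index and a sign to every queried symbol so that some responses become redundant and can be eliminated. A later scheme for several simultaneous demands follows this plan with other signs \cite{Gholami}. Bounds for nonlinear functions, and for monomials in particular, appear in \cite{OLRK,DOLR}. Yakimenka, Lin, and Rosnes \cite[Thm.~2]{YLR} proved that the capacity of private monomial computation (PMC) over $\GF_q$, for a fixed degree matrix of rank $r$ without zero rows, tends to $\CPIR(n,r)$ as $q\to\infty$, provided that the characteristic $p$ does not divide the greatest common divisor of the $r\times r$ minors. Their proof, the only one known to us, first compares the entropies of monomials and of linear functions through the Smith normal form. It then carries this comparison through the blocks of the Sun--Jafar scheme, switches to a second scheme when a stored symbol is zero, and takes the converse from \cite{OLRK}.

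In this work, we prove the same limit directly and for all characteristics. As in \cite{YLR}, discrete logarithms turn monomials into linear functions over $\Ints_{q-1}$. The new step is to solve the linear problem over this ring itself (Lemma~\ref{lem:linear}), with one formula for the queries, one for the responses, and one for decoding. No redundancy has to be eliminated, and no comparison with linear functions over $\GF_q$ is made; that comparison was the source of the condition on $p$. Zeros cost one extra bit per stored symbol, and a crude entropy estimate (Lemma~\ref{lem:entropy}) suffices in place of the Smith normal form. The proof assumes no result on PIR or PC.

Several ingredients have earlier sources. The signed sums and the $(n-1)$-ary tree of blocks are modeled on \cite{SJ-PC}. Subtracting the response of a reference database goes back to \cite{CGKS,SRR}, and random invertible matrices hide the queries in \cite{SJ-TPIR}. Exterior algebra, including a homotopy identity, was used in \cite{DLW} to reduce the index bookkeeping in regenerating codes, and exterior products appear in PIR with colluding databases in \cite{STXZ}. The recursion in the converse is the known one from \cite{SJ-PIR,CWJ,OLRK}, and we include its proof.

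\section{Preliminaries}

\subsection{General Definitions and Notation}
Let $[a]\triangleq\{1,\dotsc,a\}$, let $\Ints_m$ be the ring of integers modulo $m$, and let $q=p^k\ge3$ be a prime power. Entropies are in bits and $\log$ has base $2$. A fixed generator of $\GF_q^*$ gives the group isomorphism $\dlog:\GF_q^*\to\Ints_{q-1}$. We extend it by $\dlog0\triangleq0$ and apply it to vectors entrywise.

We use the exterior algebra over $\Ints_m$ with generators $e_1,\dotsc,e_r$, in which $e_i\wedge e_i=0$ and $e_i\wedge e_l=-e_l\wedge e_i$. Its part of degree $d$, denoted by $\Lambda^d$, has as a basis the $\binom rd$ products $e_{i_1}\wedge\dotsb\wedge e_{i_d}$ with $i_1<\dotsb<i_d$. In particular, $\Lambda^0=\Ints_m$ and $\Lambda^{r+1}=0$. The \emph{contraction} with $\vec c\in\Ints^r$ is the linear map $\iota:\Lambda^d\to\Lambda^{d-1}$ that vanishes on $\Lambda^0$ and satisfies
\begin{multline*}
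\iota(e_{i_1}\wedge\dotsb\wedge e_{i_d})\\
=\sum_{t=1}^d(-1)^{t-1}c_{i_t}\,e_{i_1}\wedge\dotsb\wedge\widehat{e_{i_t}}\wedge\dotsb\wedge e_{i_d},
\end{multline*}
where the hat marks an omitted factor. This formula is valid for arbitrary indices, because the sum changes sign when two adjacent indices are swapped and vanishes when they are equal. Separating the term $t=1$ from the others gives the classical identity
\begin{equation}\label{eq:cartan}
c_i\,z=\iota(e_i\wedge z)+e_i\wedge\iota z,\qquad i\in[r],\ z\in\Lambda^d.
\end{equation}

\subsection{Private Computation}
The model is that of \cite{YLR}. Each of $n$ databases holds the messages $\vec X_l=(X_l^{(1)},\dotsc,X_l^{(\lambda)})$, $l\in[f]$, whose $f\lambda$ symbols are independent and uniform on $\GF_q$. A public degree matrix $\mtrx A=(a_{vl})\in\Ints^{\mu\times f}$ without zero rows defines
\[
\vec F_v\triangleq\Bigl(\prod_{l:\,a_{vl}\ne0}\bigl(X_l^{(t)}\bigr)^{a_{vl}}\Bigr)_{t\in[\lambda]},\qquad v\in[\mu].
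\]
As in \cite{YLR}, negative exponents are allowed, and a monomial is zero whenever a variable occurring in it is zero. The rank $r=\rank_{\Ints}\mtrx A\ge1$ is the usual rank over the rationals.

The user has an index $V$, uniform on $[\mu]$, and private randomness $R$, where $V$, $R$, and the messages are independent. Database $j$ receives a query $Q_j=Q_j(V,R)$ and returns a binary string $A_j$ determined by $Q_j$ and the messages. The two requirements are
\begin{center}
\begin{tabular}{ll}
Privacy: & $\II(V;Q_j)=0$ for every $j\in[n]$,\\
Recovery: & $\HH(\vec F_V\mid V,R,A_1,\dotsc,A_n)=0$.
\end{tabular}
\end{center}

\begin{define}
Let $\Delta$ be the expected total length of the responses. The \emph{rate} of a scheme is $\min_v\HH(\vec F_v)/\Delta$, and the \emph{capacity} $\CPMC(n,f,\mu,\mtrx A,q)$ is the supremum of the rates over all $\lambda$ and all schemes.
\end{define}

Throughout, $n$ and $\mtrx A$ are fixed and $q\to\infty$. All terms $O(1)$ and $o(1)$ are uniform in $\lambda$ and in the scheme.

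\section{Entropies of Monomials}

\begin{lemma}\label{lem:entropy}
If the rows $v_1,\dotsc,v_s$ of $\mtrx A$ are linearly independent over the rationals, then
\[
\HH(\vec F_{v_1},\dotsc,\vec F_{v_s})=\lambda\bigl(s\log q+O(1)\bigr).
\]
\end{lemma}
\begin{IEEEproof}
The $\lambda$ positions are independent and identically distributed, so take $\lambda=1$. The entropy is clearly at most $s\log q$. The matrix $\mtrx A'$ formed by the given rows has a rational right inverse, so $\mtrx A'\mtrx W=\delta\mtrx I$ for an integer matrix $\mtrx W$ and an integer $\delta\ge1$.

Given that no message is zero, the logarithms of the messages form a uniform vector $\vec Y\in\Ints_{q-1}^f$. The logarithms of the monomials form the vector $\mtrx A'\vec Y$, which is uniform on the group $\mtrx A'\Ints_{q-1}^f$. This group contains $\mtrx A'\mtrx W\Ints_{q-1}^s=(\delta\Ints_{q-1})^s$ and hence has at least $((q-1)/\delta)^s$ elements. Since conditioning does not increase entropy, the entropy in question is at least
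\[
\Bigl(1-\frac1q\Bigr)^{f}s\log\frac{q-1}{\delta}=s\log q+O(1).\IEEEQEDhereeqn
\]
\end{IEEEproof}

\section{Achievable Scheme and Capacity}

\subsection{Private Linear Computation Modulo $m$}

\begin{lemma}\label{lem:linear}
Let $m\ge2$ and $\lambda=n^r$, and let all $n$ databases hold the same arbitrary vectors $\vec Y_1,\dotsc,\vec Y_r\in\Ints_m^\lambda$. There is a scheme in which a user with any $\vec c\in\Ints^r$ recovers $\sum_ic_i\vec Y_i$, the distribution of each query does not depend on $\vec c$, and the responses consist of $\lambda/\CPIR(n,r)$ elements of $\Ints_m$ in total.
\end{lemma}
\begin{IEEEproof}
Let $w$ range over the words of length $|w|\le r$ in the alphabet $[n-1]$, including the empty word, and write $wj$ for $w$ followed by the letter $j$. Since $\sum_d(n-1)^d\binom rd=n^r$, we can cut every $\vec y\in\Ints_m^\lambda$, in a fixed public way, into blocks $\vec y(w)\in\Lambda^{|w|}$, one for each word.

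Let $\iota$ be the contraction with $\vec c$. Define $\lambda\times\lambda$ matrices by $\mtrx T_n=\mtrx I$ and, for $j\in[n-1]$,
\begin{equation}\label{eq:T}
(\mtrx T_j\vec y)(w)=\vec y(w)+\iota\,\vec y(wj),
\end{equation}
where the last term is absent if $|w|=r$. The user draws a uniformly random invertible $\lambda\times\lambda$ matrix $\mtrx G$ over $\Ints_m$ and sends $\mtrx Q_j=\mtrx T_j\mtrx G$ to database $j$. The database returns, for every $w$,
\begin{equation}\label{eq:answer}
A_j(w)=\sum_{i=1}^re_i\wedge(\mtrx Q_j\vec Y_i)(w)\in\Lambda^{|w|+1}.
\end{equation}

\emph{Privacy.} With the blocks ordered by word length, $\mtrx T_j$ is triangular with unit diagonal, so it is invertible. Thus $\mtrx Q_j$ is a uniformly random invertible matrix for every $\vec c$.

\emph{Recovery.} Put $\vec Z_i=\mtrx G\vec Y_i$. Summing \eqref{eq:cartan} over $i$, with $z=\vec Z_i(w)$, gives
\[
\sum_ic_i\vec Z_i(w)=\iota A_n(w)+\sum_ie_i\wedge\iota\vec Z_i(w).
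\]
If $w$ is empty, the last sum is zero. Otherwise $w=uj$ for a word $u$ and a letter $j$, and the last sum equals $A_j(u)-A_n(u)$ by \eqref{eq:T} and \eqref{eq:answer}. The user therefore knows every block of $\sum_ic_i\vec Z_i$, and applies $\mtrx G^{-1}$.

\emph{Download.} By the binomial theorem, the number of elements returned is
\[
n\sum_{d=0}^{r-1}(n-1)^d\binom r{d+1}=\sum_{d=1}^{r}n^d=\frac{\lambda}{\CPIR(n,r)}.\IEEEQEDhereeqn
\]
\end{IEEEproof}

To illustrate, let $n=r=2$, and write $\vec Z_1=(x_0;x_1,x_2;x_{12})$ and $\vec Z_2=(y_0;y_1,y_2;y_{12})$. Database~$2$ returns $x_0$, $y_0$, and $\eta=x_2-y_1$. Database~$1$ returns the same three symbols plus, respectively,
\[
\alpha=c_1x_1+c_2x_2,\quad\beta=c_1y_1+c_2y_2,\quad\gamma=c_1x_{12}+c_2y_{12}.
\]
From these six symbols the user gets the four symbols
\[
c_1\vec Z_1+c_2\vec Z_2=(c_1x_0+c_2y_0;\ \alpha-c_2\eta,\ \beta+c_1\eta;\ \gamma).
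\]

\subsection{Private Monomial Computation}
The rows of $\mtrx A$ generate a subgroup of $\Ints^f$, which is free of rank $r$. Fix a public matrix $\mtrx B=(b_{il})\in\Ints^{r\times f}$ whose rows are a basis of this subgroup. Then row $v$ of $\mtrx A$ equals $\vec c_v\mtrx B$ for some $\vec c_v\in\Ints^r$. The scheme is given in Algorithm~\ref{alg:PMC}.

\begin{algorithm}
\caption{PMC Scheme with $\lambda=n^r$}\label{alg:PMC}
\DontPrintSemicolon
Every database forms $\vec Y_i=\sum_lb_{il}\dlog\vec X_l\in\Ints_{q-1}^\lambda$ for $i\in[r]$.\;
The user runs the scheme of Lemma~\ref{lem:linear} with $m=q-1$ and $\vec c=\vec c_V$, and obtains $\vec L=\sum_la_{Vl}\dlog\vec X_l$.\;
Database~$1$ also sends $f\lambda$ bits that mark the symbols $X_l^{(t)}$ equal to zero.\;
\end{algorithm}

The extra bits tell the user which entries of $\vec F_V$ are zero. At every other position, the entry of $\vec L$ is the discrete logarithm of the entry of $\vec F_V$. Hence recovery always succeeds. The only queries are those of Lemma~\ref{lem:linear}, so privacy holds too.

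\begin{thm}\label{thm:main}
Fix $n\ge1$ and a matrix $\mtrx A\in\Ints^{\mu\times f}$ of rank $r$ without zero rows. As $q\to\infty$ through all prime powers,
\[
\CPMC(n,f,\mu,\mtrx A,q)\to\CPIR(n,r).
\]
\end{thm}
\begin{IEEEproof}
We begin with achievability. With each response rounded up to a whole number of bits, Algorithm~\ref{alg:PMC} has
\[
\Delta\le\frac{\lambda\log q}{\CPIR(n,r)}+f\lambda+n.
\]
Lemma~\ref{lem:entropy} with $s=1$ gives $\HH(\vec F_v)=\lambda(\log q+O(1))$ for every $v$. So the rate is at least $\CPIR(n,r)-o(1)$.

For the converse, take any scheme, and number the monomials so that the first $r$ rows of $\mtrx A$ are linearly independent. Write $\vec F_{[s]}=(\vec F_1,\dotsc,\vec F_s)$, let $Q_j^v=Q_j(v,R)$, and let $A_j^v$ be the response to this query. For $0\le s\le r$, put
\[
D_s\triangleq\sum_{j=1}^n\HH(A_j^v\mid R,\vec F_{[s]})=\sum_{j=1}^n\HH(A_j^v\mid Q_j^v,\vec F_{[s]}).
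\]
The two sums agree because $R$ is independent of the messages and affects $A_j^v$ only through $Q_j^v$. By privacy, the joint distribution of $Q_j^v$, $A_j^v$, and the messages is the same for all $v$, so $D_s$ does not depend on $v$. For $s\in[r]$, choosing $v=s$ gives
\begin{align*}
D_{s-1}&\ge\HH(A_1^s,\dotsc,A_n^s\mid R,\vec F_{[s-1]})\\
&=\HH(\vec F_s\mid\vec F_{[s-1]})+\HH(A_1^s,\dotsc,A_n^s\mid R,\vec F_{[s]})\\
&\ge\HH(\vec F_s\mid\vec F_{[s-1]})+D_s/n.
\end{align*}
The equality uses recovery, and the last step bounds a joint entropy from below by the average of its $n$ marginal entropies. By Lemma~\ref{lem:entropy}, $\HH(\vec F_s\mid\vec F_{[s-1]})=\lambda(\log q+O(1))$. Iterating and using $D_r\ge0$, we find
\begin{equation}\label{eq:D0}
D_0\ge\frac{\lambda(\log q-O(1))}{\CPIR(n,r)}.
\end{equation}

If the responses are prefix-free, then $\Delta\ge D_0$. In general their lengths may carry information, as they do in \cite{YLR}. A length with mean $\ell$ has entropy at most that of the geometric distribution, which is below $\log(\ell+1)+2$. Hence, in all cases,
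\[
D_0\le\sum_j\HH(A_j^v)\le\Delta+n\log(\Delta+1)+2n.
\]
By \eqref{eq:D0}, $D_0\to\infty$ uniformly over all schemes, so $\Delta\ge(1-o(1))D_0$. Since $\HH(\vec F_v)\le\lambda\log q$, it follows from \eqref{eq:D0} that every rate is at most $\CPIR(n,r)+o(1)$.
\end{IEEEproof}

\begin{cor}
Under the assumptions of Theorem~\ref{thm:main}, the gap between the PMC capacity and the rate of Algorithm~\ref{alg:PMC} tends to zero as $q\to\infty$.
\end{cor}

Restricting $q$ in Theorem~\ref{thm:main} to powers of primes that do not divide the greatest common divisor of the $r\times r$ minors of $\mtrx A$ gives \cite[Thm.~2]{YLR}. As an example outside that range, take $n=2$ and the monomials $x_1^2x_2$, $x_1x_2^2$, and $x_1^3$. All $2\times2$ minors are divisible by $3$, yet the capacity tends to $2/3$ along $q=3^k$ as well.

\section{Conclusion}
For a fixed list of nonconstant monomials, the large-field PMC capacity follows, in every characteristic, from the contraction identity \eqref{eq:cartan}, a counting bound, and the usual converse recursion. The scheme uses $n^r$ subpackets, compared with $n^\mu$ in \cite{SJ-PC,YLR}. In exchange, its queries are dense matrices, which does not affect the rate because upload is not counted. The argument does not determine the capacity for a fixed $q$.

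\end{document}
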